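# When Do Players Learn Monotone Strategies in Supermodular Bayesian Games?

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether players who are not restricted to monotone strategies learn to use them. The games have finitely many ordered actions, strictly supermodular payoffs, signals of any finite dimension with a positive Lipschitz density on a cube, and smooth private payoff shocks, which may be arbitrarily small. Each player observes forgone payoffs and favours actions which have done well at similar signals. Play is shown to converge almost surely to a single weakly stable equilibrium, whatever the correlation between signals. If higher signals favour higher actions, and a rise in one signal shifts beliefs about the others up by at most as much in suitable units, every weakly stable equilibrium is monotone. With two players and real, smooth, strictly affiliated signals, this condition on beliefs is also necessary for monotone play to be learned in all such games. In global games with a smooth prior and normal noise, truncated to the cube, monotone play is guaranteed at all noise levels exactly when the prior is log-concave.

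Keywords: Bayesian games, monotone strategies, learning, similarity, supermodular games, global games

## 1. Introduction

Applications of Bayesian games concentrate on monotone equilibria, in which a higher signal leads to a higher action. Such equilibria exist under single crossing (Athey (2001)), and under strategic complementarities they include the greatest and least equilibria (Van Zandt and Vives (2007)). Neither result says that other equilibria will not be played. This paper asks when learning leads to a monotone one.

Beggs (2015) showed that a simple adaptive rule reaches equilibrium in a class of supermodular games. His players are given the form of the answer: signals are one-dimensional, strategies are increasing, and only the cutoffs have to be found. Here each player must learn an entire function. He estimates the payoff to each action by averaging what it would have earned at similar signals in the past, and then optimizes.

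The games have finitely many ordered actions and strictly supermodular payoffs. Signals have a positive Lipschitz density on a cube. Payoffs are also subject to smooth private shocks, which can be as small as desired. There are three main results.

The first is that play converges almost surely to a single equilibrium, which is not linearly unstable. Signals may have any finite dimension and need not be affiliated. Payoffs need not be monotone in signals, and no use is made of diminishing returns, dominance regions or analyticity.

The second concerns games in which higher signals favour higher actions. Suppose that, in suitable units, raising a player's signal by one unit shifts his beliefs about the other signals up by at most one unit. Then every non-monotone equilibrium is linearly unstable, so the players learn monotone strategies. The condition holds for affiliated normal signals and for global games with log-concave densities, in each case truncated to the cube.

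The third is a converse. With two players and real, smooth, strictly affiliated signals, whenever the condition fails there is such a game in which a non-monotone equilibrium is learned with positive probability. Affiliation, which suffices for a monotone equilibrium to exist, therefore does not ensure that one is learned. In truncated global games with normal noise and any number of players, monotone learning at all noise levels is equivalent to log-concavity of the smooth prior.

The closest convergence results are finite-dimensional. Benaïm and Faure (2012), building on Benaïm (2000) and Hofbauer and Sandholm (2002), show that stochastic fictitious play in a finite supermodular game approaches an ordered arc of equilibria, and a single point in the analytic case. Beggs (2015) adapts their method to the cutoff rule of Beggs (2009). His theorem concerns a different rule and needs no shocks, so it is not a special case of the one here. Chen and White (1998) and Perkins and Leslie (2014) study learning in function spaces by Lyapunov methods. The bounds of Milgrom and Roberts (1990) apply to many rules but determine the outcome only when equilibrium is unique.

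The rule combines the stochastic fictitious play of Fudenberg and Kreps (1993) with similarity, as in Gilboa and Schmeidler (1995) and Li Calzi (1995). Steiner and Stewart (2008) study similarity-based learning without a monotonicity restriction and relate it to a modified game resembling a global game. Shadmehr and Bernhardt (2017) exhibit non-monotone equilibria in a coordination game, and Echenique and Edlin (2004) show that complementarities destabilize mixed equilibria. The second result was suggested by the theorem of Casten and Holland (1978) and Matano (1979) that scalar reaction-diffusion equations on a convex domain with Neumann boundary conditions have no stable non-constant steady states.

Section 2 sets out the game and Section 3 its equilibrium and stability conditions. Section 4 contains examples and Section 5 the learning rule. The results are stated in Section 6, and Section 7 notes what remains open. Proofs are in the Appendix.

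## 2. The Static Game

There are $p\ge 2$ players. Player $i$ observes a signal $t_i\in T_i=[0,1]^{d_i}$, $d_i\geq1$. There may also be an unobserved state $t_0\in[0,1]^{d_0}$, $d_0\geq0$. The vector $t=(t_0,\dots,t_p)$ has density $f$, and $f_i$ is the marginal density of $t_i$. Vectors are ordered coordinatewise, and 'increasing' is meant weakly.

Player $i$ also privately observes a shock $\varepsilon_i=(\varepsilon_i(0),\dots,\varepsilon_i(m_i))$, $m_i\ge1$. Shocks are independent of each other and of $t$. He chooses $a_i\in\{0,\dots,m_i\}$ and receives $U_i(a,t)+\varepsilon_i(a_i)$. His payoff increments are

$$\Delta_{il}(a_{-i},t)=U_i(l,a_{-i},t)-U_i(l-1,a_{-i},t),\qquad l=1,\dots,m_i .$$

**Assumption 1** *$f$ is Lipschitz and strictly positive, and each $U_i$ is Lipschitz in $t$.*

**Assumption 2** *Each $\Delta_{il}$ is strictly increasing in $a_j$ for every $j\neq i$.*

A player who expects increments $\xi\in\mathbb R^{m_i}$ chooses $\alpha_i(\xi,\varepsilon_i)$, the largest maximizer over $a$ of $\xi_1+\dots+\xi_a+\varepsilon_i(a)$. This action is increasing in $\xi$. Denote its distribution by $P_i(\cdot|\xi)$.

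**Assumption 3** *$\varepsilon_i$ has a density and a finite mean. The probabilities $P_i(a|\xi)$ are strictly positive and continuously differentiable in $\xi$, and $\partial P_i(a_i\ge l\,|\,\xi)/\partial\xi_l>0$ for every $l$.*

Logit shocks, for which $P_i(a|\xi)\propto\exp((\xi_1+\dots+\xi_a)/\eta)$, satisfy this for every scale $\eta>0$.

The next two properties are needed for monotonicity but not for convergence.

**Definition 1** *Payoffs are monotone if each $\Delta_{il}$ is increasing in $t$.*

**Definition 2** *Beliefs are increasing and non-expansive if there are metrics $\rho_i$ on $T_i$, $i=1,\dots,p$, each lying between two positive multiples of Euclidean distance, with the following property. For all $i$ and all $s\le s'$ in $T_i$ there is a coupling $(t,t')$ of the conditional distributions given $t_i=s$ and given $t_i=s'$ such that almost surely*

$$t\le t'\qquad\text{and}\qquad \rho_j(t_j,t_j')\le\rho_i(s,s'),\quad j=1,\dots,p. \tag{1}$$

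The first inequality is the usual requirement that beliefs rise in the sense of first-order stochastic dominance. The second says that they rise by no more than the signal which moved them. The metrics allow for a choice of units. Translations of beliefs play a related role in proofs of uniqueness in global games (Frankel, Morris and Pauzner (2003), Mathevet (2010)). Definition 2, however, is compatible with multiple equilibria.

## 3. Equilibrium Conditions

Let $X$ be the space of families $x=(x_{il})$ of continuous functions $x_{il}:T_i\to\mathbb R$, with the supremum norm and the pointwise order. Write $x\ll y$ if the inequality is strict everywhere, and $\mathbf 1$ for the family of functions equal to one. The number $x_{il}(s)$ is the gain player $i$ expects at signal $s$ from playing $l$ rather than $l-1$. Define

$$G_{il}(\xi,t)=\sum_{a_{-i}}\Delta_{il}(a_{-i},t)\prod_{j\ne i}P_j(a_j|\xi_j),\qquad B(x)_{il}(s)=E\big[G_{il}(x(t),t)\,\big|\,t_i=s\big], \tag{2}$$

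where $x(t)=(x_1(t_1),\dots,x_p(t_p))$. Thus $B(x)$ gives the true expected increments when players act on the estimates $x$.

**Lemma 1** *Under Assumptions 1–3:*

*(a) Up to null sets, the Bayesian Nash equilibria are the strategies $\alpha_i(x_i(t_i),\varepsilon_i)$ with $x=B(x)$.*

*(b) $B$ is increasing, continuously differentiable, and takes values in a compact convex set $\Sigma\subset X$. Its derivative is*

$$(DB(x)z)_{il}(s)=\sum_{j\ne i}\sum_k E\Big[\frac{\partial G_{il}}{\partial\xi_{jk}}z_{jk}(t_j)\Big|t_i=s\Big]=\sum_{j\ne i}\sum_k\int_{T_j}J^x_{il,jk}(s,u)z_{jk}(u)\,du. \tag{3}$$

*The kernels $J^x$ are continuous. For $x$ in any ball they lie between two positive constants and depend uniformly continuously on $x$ in the supremum norm.*

*(c) The spectral radius $r(x)$ of $DB(x)$ is an eigenvalue. Its eigenspace is spanned by some $\psi\gg0$, and it has a non-zero positive left eigenfunctional $\ell$.*

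Equilibria will be identified with fixed points of $B$. An equilibrium is **stable** if $r(x)<1$, **weakly stable** if $r(x)\le1$ and **unstable** if $r(x)>1$. These are the linear stability conditions both for the iteration of best replies and for

$$\dot x=B(x)-x. \tag{4}$$

An equilibrium is **increasing** if every $x_{il}$ is an increasing function. Each player's action then increases with his signal, for every value of his shock.

The following test for Definition 2 is easy to apply. The indices $k$ and $k'$ run over all the scalar coordinates of $t$.

**Lemma 2** *Suppose $f$ is $C^2$ and strictly positive and, for some vector $b\gg0$,*

$$\partial_k\partial_{k'}\log f\ge0\quad(k\ne k'),\qquad \sum_{k'}b_{k'}\,\partial_k\partial_{k'}\log f\le0\quad\text{for all }k. \tag{5}$$

*Then beliefs are increasing and non-expansive.*

The first condition in (5) is affiliation. The second is a dominant diagonal condition.

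## 4. Examples

**Example 1** (*A Coordination Game*)

There are two players, two actions and no state. Action 0 pays zero and action 1 pays $a_j-\frac12+\kappa(t_i-\frac12)$, with $\kappa>0$. Shocks are logit with scale $\eta$, and

$$f(t_1,t_2)\propto\exp\big(\lambda(t_1-\tfrac12)(t_2-\tfrac12)\big),\qquad\lambda>0 .$$

Payoffs are monotone and signals are strictly affiliated. Nevertheless, for every $\lambda>0$ there is a strictly *decreasing* equilibrium if $\kappa$ and $\eta$ are small enough. Each player tends to choose action 1 at low signals because he expects the other to do so.

It will turn out that if $\lambda\le8$ the players almost surely learn an increasing equilibrium. If $\lambda>8$ and $\kappa$ and $\eta$ are small, then with positive probability they learn to favour action 1 at the lowest signals and action 0 at the highest.

**Example 2** (*Global Games*)

Each signal is a real state plus independent noise, and the vector is conditioned to lie in the cube:

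$$f(t)\propto g(t_0)\prod_{i=1}^p g_i(t_i-t_0), \tag{6}$$

with $g$ and the $g_i$ strictly positive and $C^2$. If the $g_i$ are log-concave then $f$ is affiliated. The rows of the Hessian of $\log f$ sum to zero, except that of $t_0$, which sums to $(\log g)''$. Lemma 2 therefore applies, with $b=(1,\dots,1)$, if the prior $g$ is log-concave too.

**Example 3** (*Many-Dimensional Signals*)

Let $f$ be the restriction to the cube of an affiliated normal density, with any number of coordinates assigned to each player. The precision matrix $Q$ is positive definite with non-positive off-diagonal entries, so $Q^{-1}$ has non-negative entries. Lemma 2 applies with $b=Q^{-1}(1,\dots,1)'$.

## 5. Learning by Similarity

The game is played in periods $n=1,2,\dots$, with independent draws of signals and shocks. As in Beggs (2015), a player finds out after each period what each of his actions would have paid. He therefore observes $\Delta_{il}(n)=\Delta_{il}(a_{-i}(n),t(n))$. He need not know $f$, or the payoffs or strategies of the others.

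The weight that player $i$ gives at signal $s$ to an observation made in period $n$ at signal $u$ is

$$K_{in}(s,u)=\frac{K_i((s-u)/h_{in})}{\int_{T_i}K_i((s-v)/h_{in})\,dv}.$$

**Assumption 4** *$K_i:\mathbb R^{d_i}\to\mathbb R_+$ is Lipschitz, has compact support and is positive at $0$. The bandwidth is $h_{in}=n^{-\gamma_i}$, with $0<\gamma_i<1/d_i$.*

Players start from arbitrary estimates $x(0)\in X$, which carry a weight $w>0$. After $n$ periods their estimates are the weighted averages

$$x_{il}(n)(s)=\frac{w\,x_{il}(0)(s)+\sum_{m=1}^nK_{im}(s,t_i(m))\Delta_{il}(m)}{W_i(n)(s)}, \tag{7}$$

where $W_i(n)(s)=w+\sum_{m=1}^nK_{im}(s,t_i(m))$. In the next period they choose

$$a_i(n+1)=\alpha_i\big(x_i(n)(t_i(n+1)),\varepsilon_i(n+1)\big). \tag{8}$$

The rule uses the closeness of signals but makes no reference to their order.

## 6. Convergence Results

### 6.1 Convergence to Equilibrium

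**Theorem 1** *Under Assumptions 1–4, for any initial estimates, $x(n)$ almost surely converges uniformly to a weakly stable equilibrium. Every stable equilibrium is the limit with positive probability.*

The limit is an exact equilibrium of the game of Section 2. Equilibria need not be isolated. Apart from the borderline case $r(x)=1$, the theorem determines which of them can be learned.

The difficulty is that (4) may have non-convergent orbits, and these must be shown not to attract the learning process. The usual method shows that noise pushes the process off an invariant hypersurface. Here the state is a function, and the kernel bias may be larger than the noise.

The proof instead runs many copies of the process on the same draws, with slightly different initial optimism about high actions. The copies remain ordered. A copy which approaches a set on which small increases are amplified must stay a fixed distance below the next copy, so only a bounded number of copies can do this. Yet the copies have almost the same distribution, so the event has probability zero.

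The counting idea comes from Hirsch's (1988) work on deterministic monotone systems, and the comparison of distributions is in the spirit of Kakutani (1948).

### 6.2 Monotonicity

**Theorem 2** *Suppose Assumptions 1–3 hold, payoffs are monotone, and beliefs are increasing and non-expansive. Then every weakly stable equilibrium is increasing. If Assumption 4 also holds, play converges almost surely to an increasing equilibrium from any initial estimates.*

A player's expected increment can slope downward only because those of his opponents do. Non-expansive beliefs transmit such a slope no more strongly than $DB(x)$ transmits a small change in estimates. A downward slope can therefore sustain itself only if small changes are amplified.

One consequence is that such beliefs cannot support the learning of sunspot equilibria.

**Corollary 1** *Under Assumptions 1–4, if beliefs are increasing and non-expansive and payoffs do not depend on $t$, the limiting strategies almost surely do not depend on the signals.*

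When shocks are small, the outcome is close to a monotone pure equilibrium of the game without them. With real signals this is a cutoff equilibrium of the kind Beggs (2015) assumes.

**Corollary 2** *Under all the assumptions of Theorem 2, suppose each $\Delta_{il}$ is strictly increasing in every coordinate of $t_i$, and replace $\varepsilon_i$ by $\eta\varepsilon_i$. For any $\delta>0$, if $\eta>0$ is small enough, then almost surely the limiting strategies agree with some increasing pure equilibrium of the game without shocks, except on a set of signals and shocks of probability at most $\delta$.*

### 6.3 A Converse

Say that $f$ **guarantees monotone learning** if the limit is almost surely increasing whenever signals have density $f$, payoffs are monotone and Assumptions 1–4 hold.

**Assumption 5** *The signals, and the state if there is one, are real. $f$ is $C^2$, strictly positive and affiliated. The joint density $f_{ij}$ of any two players' signals satisfies $\partial^2\log f_{ij}/\partial t_i\partial t_j>0$.*

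Let $F_{j|i}(u|s)$ be the distribution function of $t_j$ given $t_i=s$, with density $f_{j|i}(u|s)$. Put

$$q_{ij}(s,u)=-\frac{\partial F_{j|i}(u|s)/\partial s}{f_{j|i}(u|s)} . \tag{9}$$

This is the speed at which the conditional quantile of $t_j$ located at $u$ moves as $t_i$ rises from $s$.

A **cycle** is a finite circular list of nodes $(i,s)$, each consisting of a player and a signal, in which consecutive players differ. Its **gain** is the product of $q_{ij}(s,u)$ over all steps from a node $(i,s)$ to its successor $(j,u)$.

**Theorem 3** *Suppose Assumption 5 holds.*

*(a) If some cycle has gain greater than one, there is a game with monotone payoffs, satisfying Assumptions 1–3, with the following property. For any initial estimates and any rule satisfying Assumption 4, with positive probability the limit has $x_{il}(0)>0>x_{il}(1)$, at signals $0$ and $1$, for some player $i$ and all $l$.*

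*(b) If $p=2$, the following are equivalent: $f$ guarantees monotone learning; no cycle has gain greater than one; beliefs are increasing and non-expansive.*

In Example 1 the largest value of $q_{ij}$ is $\lambda/8$, attained at $s=u=\frac12$. This explains the threshold there. In global games the criterion takes a familiar form.

**Corollary 3** *In Example 2, with any number of players, let the noise be normal with mean zero and variance $\sigma^2$. Then $f$ guarantees monotone learning for every $\sigma>0$ if and only if the prior $g$ is log-concave.*

## 7. Conclusion

In the supermodular games studied here, players who generalize from similar signals reach equilibrium without being told its form. Whether monotone payoffs are sure to lead them to monotone strategies depends on how fast beliefs move with signals.

The proofs use private shocks, observation of forgone payoffs and a density bounded away from zero. It is not shown that these can be dropped. For three or more players, Theorems 2 and 3(a) give a sufficient and a necessary condition, and an exact condition for general signals remains to be found.

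## Appendix

The letters $c$ and $C$ denote positive constants which may change from line to line. For $z\in X$ put $\langle z_i\rangle=\sum_l\int_{T_i}z_{il}$ and $\langle z\rangle=\sum_i\langle z_i\rangle$.

### Proof of Lemma 1

(a) Against any strategies, expected increments are continuous in own signal by Assumption 1. Call them $x$. Since shocks have densities, the best reply is almost surely unique and equals $\alpha_i(x_i(t_i),\varepsilon_i)$. The claim follows from (2).

(b) The signal $s$ enters $B(x)_{il}(s)$ only through $\Delta_{il}$ and the conditional density. Hence there is $M$, independent of $x$, which bounds both $B(x)_{il}$ and its Lipschitz constant. Let $\Sigma$ be the set of families satisfying these two bounds.

Summation by parts gives

$$\frac{\partial G_{il}}{\partial\xi_{jk}}=\sum_{k'=1}^{m_j}\delta_{k'}\,\frac{\partial P_j(a_j\ge k'|\xi_j)}{\partial\xi_{jk}},$$

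where $\delta_{k'}>0$ is the expected effect on $\Delta_{il}$ of raising $a_j$ from $k'-1$ to $k'$. Every term is non-negative because $\alpha_j$ is increasing, and the term $k'=k$ is positive. On compact sets these derivatives are therefore uniformly continuous and bounded away from zero. Differentiating under the integral, and integrating out the coordinates other than $t_j$, gives (3) and the stated properties.

(c) The operator $A=DB(x)$ is compact and positive, and $A\mathbf 1\ge c\mathbf 1$, so $r(x)>0$. By the Krein–Rutman theorem (Deimling (1985), Theorem 19.2), such an operator and its adjoint have non-zero positive eigenvectors $\psi$ and $\ell$ for the spectral radius.

If $z\ge0$ and $z\neq0$ then $A^2z+Az\gg0$ by (3). So every non-zero, non-negative eigenvector for $r(x)$ is strictly positive. Given any eigenvector $z$ for $r(x)$, take the largest $a$ with $z-a\psi\ge0$. Then $z-a\psi$ is not strictly positive, so it is zero. ∎

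### Proof of Lemma 2

The coupling method is that of Holley (1974). Let $\rho_i(s,s')=\max_k|s_k'-s_k|/b_k$, the maximum being over player $i$'s coordinates. Fix $s\le s'$ and put $\rho=\rho_i(s,s')$.

Run two Gibbs samplers $t$ and $t'$ with $t_i=s$ and $t_i'=s'$ held fixed. The other coordinates start equal and are resampled in turn from their conditional distributions, at the same random quantile in both samplers. It will be shown that each step preserves

$$t\le t'\le t+\rho b. \tag{10}$$

Suppose coordinate $k$ is resampled, and let $y$ and $y'$ be the remaining coordinates. By affiliation $f(u,y')/f(u,y)$ increases in $u$, so $t_k\le t_k'$. For $\rho b_k\le u\le1$, integrating (5) along the segment from $(u-\rho b_k,y)$ to $(u,y')$ gives

$$\partial_k\log f(u,y')\le\partial_k\log f(u-\rho b_k,y).$$

Hence $t_k+\rho b_k$, whose support is shifted to the right, dominates $t_k'$ in the likelihood ratio order. So $t_k'\le t_k+\rho b_k$.

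The transition density of a complete sweep is bounded below, so each sampler converges in distribution to its conditional law. Any weak limit of the joint laws satisfies (10) and hence (1). ∎

### Proof of Theorem 1

Five lemmas are used. They are proved after the theorem.

**Lemma A1** *Suppose $x(n)$ is given by (7) but in (8) is replaced by $y(n)\in X$, any measurable function of the draws in the first $n$ periods. There are $\beta\in(0,1)$ and a summable sequence $\pi_n$, independent of $y$, such that with probability at least $1-\pi_n$*

$$\Big\|x(n)-\frac1n\sum_{m=0}^{n-1}B(y(m))\Big\|\le n^{-\beta},\qquad\max_i\Big\|\frac{W_i(n)}{n}-f_i\Big\|\le n^{-\beta}.$$

For the learning process itself $y=x$. Define

$$\chi(\tau)=e^{-\tau}\int_0^{e^\tau}B(x(\lfloor u\rfloor))\,du\in\Sigma,\qquad\tau\ge0 .$$

Then $\dot\chi=B(x(\lfloor e^\tau\rfloor))-\chi$, except at isolated times. By Lemma A1 and the Borel–Cantelli lemma, almost surely $\|\chi(\tau)-x(\lfloor e^\tau\rfloor)\|=O(e^{-\beta\tau})$, and so

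$$\dot\chi=B(\chi)-\chi+\upsilon(\tau),\qquad\|\upsilon(\tau)\|=O(e^{-\beta\tau}). \tag{11}$$

Let $\Phi$ be the semiflow of (4) on $\Sigma$. By Gronwall's inequality, $\chi(\tau+u)-\Phi_u(\chi(\tau))\to0$ uniformly for bounded $u\geq0$. That is, $\chi$ is a precompact asymptotic pseudotrajectory.

By Benaïm (1999), Theorem 5.7 and Proposition 5.3, the limit set $L$ of such a path is compact and invariant, and has no proper attractor. This means that no non-empty compact invariant proper subset of $L$ uniformly attracts one of its neighbourhoods in $L$. The set $L$ is also the limit set of $x(n)$.

Fix a ball about the origin containing $\Sigma$, with radius at least $\|x(0)\|+1/w+\max|\Delta_{il}|$. Let $c_0$ and $C_0$ be the lower and upper bounds on $J^x$ in this ball. Call an operator *admissible* if it has the integral form (3) with continuous kernels in $[c_0,C_0]$. Admissible operators map non-negative vectors into the closed convex cone

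$$H=\{z\ge0:\ c_0\,z_{il}(s)\le C_0\,z_{ik}(s')\ \text{ for all } i,l,k,s,s'\}.$$

This cone contains $\mathbf 1$, and

$$\langle z\rangle\ge(c_0/C_0)\|z\|\qquad\text{for }z\in H. \tag{12}$$

**Lemma A2** *Let $A(\tau)$ be a continuous family of admissible operators. The equation $\dot z=(A(\tau)-I)z$ preserves order. Let $z$ be any solution and $\varphi$ the solution starting at $\mathbf 1$. There are positive constants $c_1,C_1,\mu$, the same for all such families, for which:*

*(a) if $z(0)\in H$ then $z(1)\ge c_1\|z(0)\|\mathbf 1$;*

*(b) if neither $z(\tau)\gg0$ nor $z(\tau)\ll0$, then $\|z(\tau)\|\le C_1e^{-\mu\tau}\|\varphi(\tau)\|\,\|z(0)\|$.*

Write $\varphi_x$ for $\varphi$ when $A(\tau)=DB(\Phi_\tau(x))$.

**Lemma A3** *Almost surely $L$ contains a point $x$ for which $\varphi_x$ is bounded on $[0,\infty)$.*

**Lemma A4** *If (11) holds and $L$ contains a weakly stable equilibrium $x^*$, then $L=\{x^*\}$.*

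**Lemma A5** *Suppose $\underline x\le\overline x$, $\underline x\ll B(\underline x)$ and $B(\overline x)\ll\overline x$. Then with positive probability $\underline x\le x(n)\le\overline x$ for all large $n$.*

Take the point $x\in L$ given by Lemma A3. The velocity $v(\tau)=d\Phi_\tau(x)/d\tau$ solves the linear equation with $A(\tau)=DB(\Phi_\tau(x))$. If $v(\tau)\gg0$ or $v(\tau)\ll0$ at some time, the orbit is monotone from then on and converges, since $\Sigma$ is compact. Otherwise $v$ decays exponentially by Lemma A2(b), and again the orbit converges. Its limit is an equilibrium $x^*\in L$.

Suppose $r(x^*)>1$, with eigenvector $\psi$. Then $DB(\Phi_\tau(x))\psi\ge(1+c)\psi$ for large $\tau$. Since $\varphi_x(\tau)\ge e^{-\tau}\mathbf 1\gg0$, it follows that $\varphi_x$ grows exponentially, a contradiction. So $x^*$ is weakly stable, and $x(n)\to x^*$ by Lemma A4.

Now let $x^*$ be any stable equilibrium. For small $\delta>0$ the points $x^*\pm\delta\psi$ satisfy the conditions of Lemma A5. The only equilibrium between them is $x^*$, since $I-DB(x^*)$ is invertible. Hence $x^*$ is the limit with positive probability. ∎

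### Proof of Lemma A1

Fix $i$ and write $\gamma,d$ for $\gamma_i,d_i$. As $K_i(0)>0$ and $T_i$ is a cube, the denominator of $K_{im}$ is at least $ch_{im}^d$. Thus $K_{im}(s,\cdot)$ is a probability density, bounded by $Cm^{\gamma d}$ and supported within $Ch_{im}$ of $s$. Its Lipschitz constant in $s$ is at most polynomial in $m$.

Given the past, the $m$th term in the numerator of (7) has mean

$$\int K_{im}(s,u)f_i(u)B(y(m-1))_{il}(u)\,du=f_i(s)B(y(m-1))_{il}(s)+O(m^{-\gamma}).$$

For $m\le n$, both its size and its conditional variance are at most $Cn^{\gamma d}$.

By Freedman (1975), a martingale starting at zero, with increments bounded by $b$ and total conditional variance at most $v$, exceeds $a$ in absolute value with probability at most $2\exp(-a^2/(2v+2ab))$. Choose $\beta'>0$ with $\beta'<\gamma_i$ and $2\beta'<1-\gamma_id_i$ for all $i$. The centred sum then exceeds $n^{1-\beta'}$ in absolute value with probability at most $2\exp(-cn^{1-\gamma d-2\beta'})$. A union bound over a grid with polynomially many points makes this estimate uniform in $s$.

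The same argument applies to $W_i(n)$. Dividing, and taking $\beta<\beta'$, gives the result. ∎

### Proof of Lemma A2

This is a form of Birkhoff's (1957) contraction argument, related to the exponential separation theorem of Poláčik and Tereščák (1993).

The solution operator over an interval of length $u$ is $e^{-u}(I+\int A+\iint AA+\cdots)$, with time-ordered integrals. Every term is positive, and the norm is at most some $C_2$ for $u\le1$. Take $u=1$ and $z\ge0$. Player $i$'s components of the second and third terms, applied to $z$, are at least $c_0\sum_{j\ne i}\langle z_j\rangle$ and $c_0^2\langle z_i\rangle/2$ respectively. Hence for some $c_2>0$,

$$z(\tau)\ge0\quad\Longrightarrow\quad z(\tau+1)\ge c_2\langle z(\tau)\rangle\mathbf 1 . \tag{13}$$

With (12) this gives (a).

For (b), note that $\varphi(\tau)=e^{-\tau}\mathbf 1+\int_0^\tau e^{u-\tau}A(u)\varphi(u)\,du$ lies in $H$. Let $a_-(\tau)$ and $a_+(\tau)$ be the least and greatest values of $z(\tau)/\varphi(\tau)$. Since order is preserved, $a_-$ increases and $a_+$ decreases.

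At time $\tau$ the vectors $z-a_-\varphi$ and $a_+\varphi-z$ are non-negative, and one of them has integral at least $(a_+-a_-)\langle\varphi\rangle/2$. By (12) and (13), the solution starting from that vector is, one unit of time later, at least

$$\frac{c_2c_0}{2C_0C_2}\,\big(a_+(\tau)-a_-(\tau)\big)\,\varphi(\tau+1).$$

So $a_+-a_-$, which is initially at most $2\|z(0)\|$, shrinks by a fixed factor in each unit of time. Under the hypothesis of (b), $a_-(\tau)\le0\le a_+(\tau)$. Hence $\|z(\tau)\|\le(a_+(\tau)-a_-(\tau))\|\varphi(\tau)\|$. ∎

### Proof of Lemma A3

For an integer $R$ let

$$O_R=\{x\in\Sigma:\ \|\varphi_x(u)\|>3/c_1\text{ for some }u\in[0,R]\}.$$

These sets are open in $\Sigma$ and increase with $R$. If $\varphi_x$ is unbounded for all $x\in L$, then by compactness $L\subset O_R$ for some $R$. It is therefore enough to fix $R$ and show that $P(L\subset O_R)=0$.

For $\theta\in[0,1]$ let $x^\theta(n)$ be the learning process started at $x(0)+(\theta/w)\mathbf 1$, with the same signals and shocks for all $\theta$. Define $\chi^\theta$ and $L^\theta$ accordingly. Being weighted averages, all these estimates lie in the ball fixed above.

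*Step 1: the difference between two copies.* Fix $\theta<\theta'$. By induction the copy $\theta'$ has higher estimates, higher actions and higher realized increments in every period. Let $\delta_{il}(m)\ge0$ be the difference between the realized increments, and put

$$Z_{il}(n)(s)=\theta'-\theta+\sum_{m=1}^nK_{im}(s,t_i(m))\delta_{il}(m),$$

so that $x^{\theta'}(n)-x^\theta(n)=Z(n)/W(n)$. Put also

$$D(n)=B(x^{\theta'}(n))-B(x^\theta(n)),\qquad Y(n)=\sum_{m=0}^{n-1}D(m),\qquad z=\chi^{\theta'}-\chi^\theta .$$

These three all lie in $H$. It will be shown that almost surely

$$\dot z=(\bar A(\tau)-I)z+o(\|z\|),\qquad\bar A(\tau)=\int_0^1DB\big(\chi^\theta(\tau)+uz(\tau)\big)\,du, \tag{14}$$

where the error divided by $\|z(\tau)\|$ tends to zero as $\tau\to\infty$.

Since $Z(n)\ge(\theta'-\theta)\mathbf 1$ and $W(n)=O(n)$, one has $D(n)\ge(c/n)\mathbf 1$ for large $n$. So $\|Y(n)\|\to\infty$. By (12), $\sum_{m<n}\|D(m)\|\le C\|Y(n)\|$.

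Let $g$ be continuous on $T_i$ and put $g_m(u)=\int g(s)K_{im}(s,u)\,ds$. These functions are uniformly bounded and converge to $g$ at interior points, and so in $L^1$. Now

$$\int gZ_{il}(n)=O(1)+\sum_{m=1}^ng_m(t_i(m))\,\delta_{il}(m).$$

The $m$th term has conditional mean $\int g_mf_iD_{il}(m-1)$. Because $\delta_{il}(m)$ is bounded and non-negative, its conditional variance is at most $C\|D(m-1)\|$. The total conditional variance $V_n$ is thus at most $C\|Y(n)\|$.

A square-integrable martingale almost surely converges if $V_\infty<\infty$ and is $o(V_n)$ otherwise (Hall and Heyde (1980), Chapter 2). Together with $g_m\to g$ in $L^1$, this shows that almost surely

$$\int gZ_{il}(n)=\int gf_iY_{il}(n)+o(\|Y(n)\|). \tag{15}$$

This holds simultaneously for a countable dense set of functions including $g=1$. As $Z\ge0$, the case $g=1$ gives $\int|Z_{il}(n)|=O(\|Y(n)\|)$. It follows that (15) holds uniformly over any compact set of continuous functions $g$.

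Let $n=\lfloor e^\tau\rfloor$. By the mean value formula, $nD(n)$ results from integrating $Z(n)$ against the kernels $n\tilde J/W_j(n)$, where $\tilde J$ is the average of $J^x$ over the segment from $x^\theta(n)$ to $x^{\theta'}(n)$. By Lemma A1 these differ uniformly by $o(1)$ from $\bar J/f_j$, where $\bar J$ is the kernel of $\bar A(\tau)$. The functions $\bar J(s,\cdot)/f_j$ lie in a fixed compact set, since $\Sigma$ is compact. So (15) gives

$$nD(n)=\bar A(\tau)Y(n)+o(\|Y(n)\|).$$

In particular $\|D(n)\|=O(\|Y(n)\|/n)$, and therefore

$$z(\tau)=e^{-\tau}\big(Y(n)+(e^\tau-n)D(n)\big)=Y(n)/n+o(\|Y(n)\|/n).$$

Since $\dot z=D(n)-z$, equation (14) follows.

*Step 2: separation.* There is $\delta_R>0$, independent of $\theta$ and $\theta'$, such that almost surely

$$L^\theta\subset O_R\quad\Longrightarrow\quad\liminf_{\tau\to\infty}\|z(\tau)\|\ge\delta_R. \tag{16}$$

To see this, let $\tilde z(u)$ solve the linear equation along $\Phi_u(\chi^\theta(\tau))$, with $\tilde z(0)=z(\tau)$. For large $\tau$ and $0\le u\le R+1$, (14) gives $\|z(\tau+u)\|\le C\|z(\tau)\|$, with $C$ depending on $R$ but not on the sample path. Hence $\bar A(\tau+u)$ is an average of $DB$ over points within $C\|z(\tau)\|+o(1)$ of $\Phi_u(\chi^\theta(\tau))$.

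By uniform continuity of $DB$ and Gronwall's inequality there is a deterministic $\delta>0$, independent of $\theta$ and $\theta'$, such that for large $\tau$

$$\|z(\tau)\|\le\delta\quad\Longrightarrow\quad\|z(\tau+u)-\tilde z(u)\|\le\|z(\tau)\|,\qquad0\le u\le R+1.$$

If $L^\theta\subset O_R$, the point $x=\Phi_1(\chi^\theta(\tau))$ lies in $O_R$ for large $\tau$. By Lemma A2(a), $\tilde z(1+u)\ge c_1\|z(\tau)\|\varphi_x(u)$, whose norm exceeds $3\|z(\tau)\|$ for some $u\le R$. So at late times, whenever $\|z\|\le\delta$, it has at least doubled after a delay of between $1$ and $R+1$.

Also $\dot z\ge-z$ and $z(0)\gg0$. Hence $\|z\|$ is never zero and falls at most at the exponential rate one. Form a sequence of late times by moving to such a doubling time if $\|z\|\le\delta$, and forward by one unit otherwise. Along this sequence $\|z\|$ eventually exceeds $\delta$, and afterwards it never falls below $\delta/e$. This proves (16) with $\delta_R=\delta e^{-R-2}$.

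*Step 3: counting.* Take $\theta_j=j/k^2$ for $j=0,\dots,k$. The $k$ differences between consecutive copies lie in $H$ and add up to a difference between two points of $\Sigma$. By (12) and (16), almost surely at most $C_R$ of the indices $j<k$ have $L^{\theta_j}\subset O_R$, where $C_R$ does not depend on $k$. Taking expectations,

$$\inf_{0\le\theta\le1/k}P(L^\theta\subset O_R)\le C_R/k. \tag{17}$$

*Step 4: comparison of distributions.* Let $\mathbb P_\theta$ be the law of the history $(t(n),a(n))_{n\ge1}$ in copy $\theta$. On any *given* history, the estimates (7) computed with parameters $\theta$ and $0$ differ by $\theta/W(n)$. This tends uniformly to zero for almost all signal sequences. So $P(L^\theta\subset O_R)=\mathbb P_\theta(E)$ for a set of histories $E$ that does not depend on $\theta$.

Condition on the whole sequence of signals. On bounded sets the choice probabilities are Lipschitz and bounded below, so the relative entropy between $P_i(\cdot|\xi)$ and $P_i(\cdot|\xi')$ is at most $C|\xi-\xi'|^2$. By the chain rule, the relative entropy between the two conditional laws of the action sequence is at most

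$$C\theta^2\sum_{n\ge0}\big(\min_{i,s}W_i(n)(s)\big)^{-2}.$$

The sum is almost surely finite by Lemma A1. Pinsker's inequality and bounded convergence show that $\mathbb P_\theta\to\mathbb P_0$ in total variation as $\theta\to0$. With (17) this gives $\mathbb P_0(E)=0$. ∎

### Proof of Lemma A4

Let $A=DB(x^*)$, with $\psi$ and $\ell$ as in Lemma 1.

*Step 1: a curve of barriers.* There are a $C^1$ curve $y(u)$ in $X$ and a scalar function $b(u)$, defined near $u=0$, with

$$y(0)=x^*,\qquad y'(u)\ge c_3\mathbf 1\gg0,\qquad B(y(u))-y(u)=b(u)\mathbf 1.$$

If $r(x^*)<1$, solve $y-B(y)=u\mathbf 1$ by the inverse function theorem. Then $y'(0)=\sum_{k\ge0}A^k\mathbf 1\ge\mathbf 1$.

If $r(x^*)=1$, consider the map $(y,b)\mapsto(y-B(y)+b\mathbf 1,\ \ell(y-x^*))$. Its derivative at $(x^*,0)$ is

$$(z,b)\mapsto(z-Az+b\mathbf 1,\ \ell(z)),$$

which is the identity plus a compact operator. If $(z,b)$ is in its kernel, applying $\ell$ to the first component gives $b=0$. Then $z$ is a multiple of $\psi$ with $\ell(z)=0$, so $z=0$. The derivative is therefore invertible. Let $(y(u),b(u))$ be the local inverse image of $(0,u)$. Then $y'(0)=\psi/\ell(\psi)\gg0$.

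*Step 2: no point of $L$ is strictly above or below $x^*$.* Since $B$ is increasing and locally Lipschitz, (11) obeys the comparison principle. A path with $\dot v\ge B(v)-v+\upsilon$ which starts above $\chi$ stays above it, and similarly from below. There are two cases.

Suppose first that $b\le0$ on some interval $[0,u_1]$, $u_1>0$. Take $0<u<u_1/2$. As $x^*\in L$, there is a time $\tau_0$ with $\chi(\tau_0)\le y(u)$ and $\int_{\tau_0}^\infty\|\upsilon\|\le c_3u$. The path

$$v(\tau)=y\Big(u+c_3^{-1}\int_{\tau_0}^\tau\|\upsilon\|\Big)$$

satisfies $\dot v\ge\|\upsilon\|\mathbf 1\ge B(v)-v+\upsilon$. Hence $\chi\le y(2u)$ from $\tau_0$ on. Since $u$ is arbitrary, every point of $L$ is at most $x^*$.

Suppose instead that $b(u)>0$ for arbitrarily small $u>0$, and that $L$ contains $x\gg x^*$. Choose such a $u$ with $y(u)\ll x$. There is a time at which $\chi\ge y(u)$ and after which $\|\upsilon\|\le b(u)$. Comparison with the constant path $y(u)$ gives $\chi\ge y(u)\gg x^*$ from then on. This contradicts $x^*\in L$.

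In both cases $L$ contains no $x\gg x^*$. The argument for $x\ll x^*$ is symmetric.

*Step 3: $x^*$ is an attractor in $L$.* For $x\in L$, the path $z(\tau)=\Phi_\tau(x)-x^*$ solves the linear equation with $A(\tau)=\int_0^1DB(x^*+uz(\tau))\,du$. By invariance of $L$ and Step 2, Lemma A2(b) applies at all times.

Choose $\delta>0$ so that $A(\tau)\psi\le(1+\mu/2)\psi$ whenever $\|z(\tau)\|\le\delta$. As long as $z$ has remained in this ball, $\|\varphi(\tau)\|\le Ce^{\mu\tau/2}$ and so

$$\|z(\tau)\|\le Ce^{-\mu\tau/2}\|z(0)\|.$$

If $\|z(0)\|$ is small enough, $z$ therefore never leaves the ball and this bound holds for all $\tau$. Thus $\{x^*\}$ is an attractor in $L$, and must equal $L$. ∎

### Proof of Lemma A5

Choose $n_0$ so that $\sum_{n\ge n_0}\pi_n<1$ and $n_0^{-\beta}$ is smaller than the margins in the two strict inequalities. Consider the process of Lemma A1 with $y(n)=\underline x$ for $n<n_0$ and $y(n)=x(n)$ afterwards.

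With positive probability the bounds of that lemma hold for all $n\ge n_0$. On this event, if $y(m)\in[\underline x,\overline x]$ for all $m<n$, the average of the $B(y(m))$ lies between $B(\underline x)$ and $B(\overline x)$. By induction $x(n)\in[\underline x,\overline x]$ for all $n\ge n_0$.

This process differs from the learning process only in the action probabilities of the first $n_0$ periods. Those of the learning process are all positive, so the event has positive probability for it too. ∎

### Proof of Theorem 2

*Step 1: beliefs contract on average.* There is $\kappa_0>0$ such that every coupling in Definition 2 satisfies

$$E\rho_j(t_j,t_j')\le(1-\kappa_0)\rho,\qquad\rho=\rho_i(s,s'),\quad j\ne i. \tag{18}$$

The reason is that little mass can move near the top corner of the cube. For $0<b<1$ define $g(u)=(b-\sum_k(1-u_k))^+$ on $T_j$, and let $S=\{g>0\}$. The function $g$ is increasing, and $g(t_j')-g(t_j)=|t_j'-t_j|_1$ when $t_j\in S$. The conditional density of $t_j$ is Lipschitz in $s$ and bounded below. So

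$$E[\rho_j(t_j,t_j');\,t_j\in S]\le C\,E[g(t_j')-g(t_j)]\le C'b\,\mathrm{vol}(S)\,\rho\le C''b\,P(t_j\in S)\,\rho,$$

with constants independent of $b$, $s$ and $s'$. Fix $b$ with $C''b\le\frac12$. Using (1) outside $S$ gives $E\rho_j(t_j,t_j')\le(1-P(t_j\in S)/2)\rho$. As $P(t_j\in S)$ is bounded below, (18) follows.

*Step 2: the greatest downward slope is zero.* Let $x$ be a weakly stable equilibrium, so that $DB(x)\psi\le\psi$ with $\psi\gg0$. For $\delta>0$ let $\Lambda$ be the least non-negative number such that

$$x_{il}(s)-x_{il}(s')\le\Lambda\,\psi_{il}(s)\,\rho_i(s,s') \tag{19}$$

for all $i$, $l$ and all $s\le s'$ with $\rho_i(s,s')\le\delta$. As $x\in\Sigma$ is Lipschitz, $\Lambda$ is bounded independently of $\delta$.

Take such a pair $s,s'$ and its coupling, and write $\rho_j$ for $\rho_j(t_j,t_j')$. By (1), inequality (19) applies to the pair $t_j,t_j'$. Hence

$$x_{jk}(t_j')\ge x_{jk}(t_j)-\Lambda\psi_{jk}(t_j)\rho_j .$$

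Now $x=B(x)$, $t\le t'$, and $G_{il}$ is increasing in both its arguments. A first-order expansion in $\xi$ therefore gives

$$\begin{aligned}x_{il}(s)-x_{il}(s')&=E\big[G_{il}(x(t),t)-G_{il}(x(t'),t')\big]\\&\le\Lambda\,E\sum_{j\ne i}\sum_k\frac{\partial G_{il}}{\partial\xi_{jk}}(x(t),t)\,\psi_{jk}(t_j)\,\rho_j+\Lambda\rho\,\omega(\delta),\end{aligned}$$

where $\omega(\delta)\to0$ as $\delta\to0$, by uniform continuity of the derivatives.

If each $\rho_j$ were replaced by $\rho$, the expectation would be $\rho\,(DB(x)\psi)_{il}(s)\le\rho\,\psi_{il}(s)$. The coefficients of the $\rho_j$ are at least some $c>0$, and $\rho_j\le\rho$. So (18) yields

$$x_{il}(s)-x_{il}(s')\le\Lambda\rho\,\big(\psi_{il}(s)-c\kappa_0+\omega(\delta)\big).$$

Choose $\delta$ with $\omega(\delta)\le c\kappa_0/2$. If $\Lambda$ were positive, (19) would hold with a smaller constant. Hence $\Lambda=0$. Dividing the segment between any $s\le s'$ into short pieces shows that $x$ is increasing. The last claim follows from Theorem 1. ∎

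### Proof of Corollaries 1 and 2

Definition 2 is unchanged if every coordinate $t_k$ is replaced by $1-t_k$. If payoffs do not depend on $t$, Theorem 2 applies with both orders. The limit is then both increasing and decreasing, and so constant. This proves Corollary 1.

For Corollary 2, take any sequence $\eta\to0$ and any weakly stable equilibria $x^\eta$. The set $\Sigma$ does not depend on $\eta$, so along a subsequence $x^\eta\to x$. Each $x^\eta$ is increasing. For $s\le s'$ with $s\ne s'$, the coupling therefore gives

$$x^\eta_{il}(s')-x^\eta_{il}(s)\ge\min_{a_{-i},t_{-i}}\big[\Delta_{il}(a_{-i},s',t_{-i})-\Delta_{il}(a_{-i},s,t_{-i})\big]>0.$$

So $x$ is strictly increasing, and ties between actions occur only on a null set of signals. The actions $\alpha_i(x_i^\eta(t_i),\eta\varepsilon_i)$ thus converge almost surely to the increasing pure strategies $\alpha_i(x_i(t_i),0)$. By bounded convergence, $x$ gives the expected increments against these strategies, so they form an equilibrium without shocks. As the sequence was arbitrary, the result follows from Theorem 1. ∎

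### Proof of Theorem 3

Let $S(s,v)=\partial\log f_{ij}(s,v)/\partial s$. Differentiating the conditional distribution gives

$$-\frac{\partial F_{j|i}(u|s)}{\partial s}=\int_0^u\!\!\int_u^1\big(S(s,v')-S(s,v)\big)f_{j|i}(v'|s)f_{j|i}(v|s)\,dv'\,dv .$$

By Assumption 5, $q_{ij}$ is therefore continuous and

$$c\,u(1-u)\le q_{ij}(s,u)\le C\,u(1-u). \tag{20}$$

(a) A cycle which repeats a node splits into two shorter cycles. So take a cycle with $k^*$ distinct nodes and gain $\Gamma>1$. By (20) its signals are interior.

List player $i$'s signals in the cycle as $s_{i1}>\dots>s_{im_i}$, and give him actions $0,\dots,m_i$. If the successor of $(i,s_{il})$ is $(j,s_{jk})$, set

$$\Delta^0_{il}(a_{-i})=1\{a_j\ge k\}-F_{j|i}(s_{jk}|s_{il}).$$

Give any player outside the cycle two actions and the constant increment $1$. For the moment there are no shocks.

For a vector of cutoffs $u$ near $s=(s_{il})$, consider the *decreasing* strategies under which $a_i\ge l$ exactly when $t_i<u_{il}$. The expected increments against them are

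$$y^u_{il}(v)=F_{j|i}(u_{jk}|v)-F_{j|i}(s_{jk}|s_{il}),$$

and $1$ for players outside the cycle. The displayed function is increasing in $u$ and strictly decreasing in $v$. Its zero $N_{il}(u)$ depends only on $u_{jk}$, and

$$N(s)=s,\qquad\frac{\partial N_{il}}{\partial u_{jk}}(s)=\frac1{q_{ij}(s_{il},s_{jk})}.$$

Define a positive vector $b$ around the cycle by $b_{jk}=\Gamma^{-1/k^*}q_{ij}(s_{il},s_{jk})\,b_{il}$. This is consistent, and $DN(s)b=\Gamma^{-1/k^*}b\ll b$. For small $\delta>0$ the cutoffs $u^\pm=s\pm\delta b$ therefore satisfy $N(u^+)\ll u^+$ and $N(u^-)\gg u^-$.

Put $\overline x=y^{u^+}+\delta'\mathbf 1$ and $\underline x=y^{u^-}-\delta'\mathbf 1$. Take $\delta'>0$ small enough that the zeros of the cycle components of both lie between $u^-$ and $u^+$. For small $\delta$ these zeros are interior and decreasing in $l$.

Except at finitely many signals, the unique best reply to $\overline x$ is then the decreasing strategy whose cutoffs are its zeros. The increments this generates are at most $y^{u^+}=\overline x-\delta'\mathbf 1$. Similarly, those generated by $\underline x$ are at least $\underline x+\delta'\mathbf 1$.

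Now add $\eta(t_i+\sum_{j\ne i}a_j)$ to every increment of each player $i$, and introduce logit shocks of scale $\eta$. Payoffs are monotone and Assumptions 1–3 hold. Conditional densities are bounded, so as $\eta\to0$, $B(\overline x)$ and $B(\underline x)$ converge uniformly to the increments just described. For small $\eta$, Lemma A5 and Theorem 1 place the limit in $[\underline x,\overline x]$ with positive probability. Every $x$ in this interval has $x_{il}(0)>0>x_{il}(1)$ for the players in the cycle.

(b) Given (a) and Theorem 2, it remains to derive Definition 2 when no cycle has gain greater than one.

A *path* is a finite sequence of nodes in which the players alternate. Its gain is the product of the $q_{ij}$ along it, or $1$ if it has no steps. By (20), changing the initial signal changes the gain by at most a fixed factor. A path with a positive even number of steps becomes a cycle when its initial signal is replaced by its final one. So such paths have uniformly bounded gain, and since $q_{ij}$ is bounded, all paths do.

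Let $b_i(s)\in[1,C]$ be the supremum of the gains of paths starting at $(i,s)$. Then

$$b_i(s)=\max\Big\{1,\ \sup_u q_{ij}(s,u)\,b_j(u)\Big\},$$

which shows that $b_i$ is continuous and that $q_{ij}(s,u)b_j(u)\le b_i(s)$.

Put $\rho_i(s,s')=|\int_s^{s'}b_i|$, and couple $t_j$ and $t_j'$ at the same random quantile. A conditional quantile $u(v)$ satisfies $u'(v)=q_{ij}(v,u(v))\ge0$. Hence $t_j\le t_j'$ and

$$\rho_j(t_j,t_j')=\int_s^{s'}b_j(u(v))\,q_{ij}(v,u(v))\,dv\le\rho_i(s,s').$$

If there is a state, draw $t_0$ and $t_0'$ at a common, independent quantile of their distributions given the two signals. By affiliation $t_0\le t_0'$. ∎

### Proof of Corollary 3

Sufficiency follows from Lemma 2 and Theorem 2.

For necessity, Assumption 5 holds because $\partial_1\partial_2\log f_{12}=\mathrm{Var}(t_0|t_1,t_2)/\sigma^4>0$. Let $R(s)=F_{2|1}(s|s)$, the rank belief of Morris, Shin and Yildiz (2016). Then

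$$R'(s)=f_{2|1}(s|s)\big(1-q_{12}(s,s)\big).$$

Let $Z$ be standard normal, with distribution function $\mathcal N$, and extend $g$ smoothly and boundedly to the line. For fixed $s\in(0,1)$, truncation has an exponentially small effect as $\sigma\to0$. Hence

$$R(s)=\frac{E[g(s-\sigma Z)\mathcal N(Z)]}{E[g(s-\sigma Z)]}+o(\sigma)=\frac12-\frac{\sigma}{2\sqrt\pi}\,\frac{g'(s)}{g(s)}+o(\sigma).$$

If $g$ is not log-concave, there are interior points $s<s'$ such that $g'/g$ is greater at $s'$ than at $s$. For small $\sigma$, $R(s')<R(s)$, so $q_{12}(v,v)>1$ for some $v$. By symmetry the cycle $(1,v),(2,v)$ has gain greater than one, and Theorem 3(a) applies. ∎

### Verification of Example 1

Given $t_i=s$, the density of $t_j$ is proportional to $e^{at_j}$, with $a=\lambda(s-\frac12)$. Its $\pi$-quantile is $\int_0^1k'(va)\,dv$, where $k(a)=\log(1-\pi+\pi e^a)$. Since $k''$ is the variance of a Bernoulli variable,

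$$q_{ij}=\lambda\int_0^1v\,k''(va)\,dv\le\lambda/8,$$

with equality at $s=u=\frac12$. For $\lambda\le8$, Theorem 3(b) applies. For $\lambda>8$, the cycle $(1,\frac12),(2,\frac12)$ has gain greater than one. The construction in Theorem 3(a) then gives $\Delta_i^0=a_j-\frac12$, and its strict inequalities survive for small $\kappa$ and $\eta$.

It remains to exhibit the decreasing equilibrium. Shift the signals to $[-\frac12,\frac12]$. On symmetric profiles,

$$B(x)(s)=\kappa s+E[h(t_j)|t_i=s],\qquad h=\tfrac12\tanh(x/2\eta),$$

so $B(x)'(s)=\kappa+\lambda\,\mathrm{Cov}(h(t_j),t_j|t_i=s)$.

Consider the closed convex set of continuous, odd, decreasing functions $x$ with $h(\frac14)\le-\frac14$. On this set the covariance is at most

$$-\tfrac14\,P(t_j\ge\tfrac14|t_i=s)\,P(t_j\le-\tfrac14|t_i=s)\le-c,$$

where $c>0$ depends only on $\lambda$. If $\kappa\le\lambda c/2$, then $B(x)$ is odd with slope at most $-\lambda c/2$. For small $\eta$ it therefore belongs to the same set. Schauder's theorem gives a fixed point, which is strictly decreasing. ∎

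## References

Athey, S. (2001). Single crossing properties and the existence of pure strategy equilibria in games of incomplete information. *Econometrica*, 69:861–889.

Beggs, A. (2009). Learning in Bayesian games with binary actions. *The B.E. Journal of Theoretical Economics*, 9(1):Article 33.

Beggs, A. (2015). Learning in monotone Bayesian games. *Journal of Dynamics and Games*, 2:117–140.

Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*, Lecture Notes in Mathematics 1709, pages 1–68. Springer, Berlin.

Benaïm, M. (2000). Convergence with probability one of stochastic approximation algorithms whose average is cooperative. *Nonlinearity*, 13:601–616.

Benaïm, M. and Faure, M. (2012). Stochastic approximation, cooperative dynamics and supermodular games. *Annals of Applied Probability*, 22:2133–2164.

Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Transactions of the American Mathematical Society*, 85:219–227.

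Casten, R. and Holland, C. (1978). Instability results for reaction diffusion equations with Neumann boundary conditions. *Journal of Differential Equations*, 27:266–273.

Chen, X. and White, H. (1998). Nonparametric adaptive learning with feedback. *Journal of Economic Theory*, 82:190–222.

Deimling, K. (1985). *Nonlinear Functional Analysis*. Springer, Berlin.

Echenique, F. and Edlin, A. (2004). Mixed equilibria are unstable in games of strategic complements. *Journal of Economic Theory*, 118:61–79.

Frankel, D., Morris, S. and Pauzner, A. (2003). Equilibrium selection in global games with strategic complementarities. *Journal of Economic Theory*, 108:1–44.

Freedman, D. (1975). On tail probabilities for martingales. *Annals of Probability*, 3:100–118.

Fudenberg, D. and Kreps, D. (1993). Learning mixed equilibria. *Games and Economic Behavior*, 5:320–367.

Gilboa, I. and Schmeidler, D. (1995). Case-based decision theory. *Quarterly Journal of Economics*, 110:605–639.

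Hall, P. and Heyde, C. (1980). *Martingale Limit Theory and Its Application*. Academic Press, New York.

Hirsch, M. (1988). Stability and convergence in strongly monotone dynamical systems. *Journal für die reine und angewandte Mathematik*, 383:1–53.

Hofbauer, J. and Sandholm, W. (2002). On the global convergence of stochastic fictitious play. *Econometrica*, 70:2265–2294.

Holley, R. (1974). Remarks on the FKG inequalities. *Communications in Mathematical Physics*, 36:227–231.

Kakutani, S. (1948). On equivalence of infinite product measures. *Annals of Mathematics*, 49:214–224.

Li Calzi, M. (1995). Fictitious play by cases. *Games and Economic Behavior*, 11:64–89.

Matano, H. (1979). Asymptotic behavior and stability of solutions of semilinear diffusion equations. *Publications of the Research Institute for Mathematical Sciences*, 15:401–454.

Mathevet, L. (2010). A contraction principle for finite global games. *Economic Theory*, 42:539–563.

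Milgrom, P. and Roberts, J. (1990). Rationalizability, learning, and equilibrium in games with strategic complementarities. *Econometrica*, 58:1255–1277.

Morris, S., Shin, H. and Yildiz, M. (2016). Common belief foundations of global games. *Journal of Economic Theory*, 163:826–848.

Perkins, S. and Leslie, D. (2014). Stochastic fictitious play with continuous action sets. *Journal of Economic Theory*, 152:179–213.

Poláčik, P. and Tereščák, I. (1993). Exponential separation and invariant bundles for maps in ordered Banach spaces with applications to parabolic equations. *Journal of Dynamics and Differential Equations*, 5:279–303.

Shadmehr, M. and Bernhardt, D. (2017). Monotone and bounded interval equilibria in a coordination game with information aggregation. *Mathematical Social Sciences*, 89:61–69.

Steiner, J. and Stewart, C. (2008). Contagion through learning. *Theoretical Economics*, 3:431–458.

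Van Zandt, T. and Vives, X. (2007). Monotone equilibria in Bayesian games of strategic complementarities. *Journal of Economic Theory*, 134:339–360.
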